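# AN ENTROPY THRESHOLD FOR ASYMPTOTICALLY OPTIMAL COMPOUND ESTIMATION IN DEPENDENT GAUSSIAN SHIFT EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compound estimation under squared error loss is considered for $n$ parameters in a compact subset $\Theta$ of a Hilbert space. The noise is Gaussian, with a known covariance whose spectrum is bounded away from $0$ and $\infty$. For independent noise, compactness is known to guarantee asymptotically optimal rules. For dependent noise it does not. When $\Theta$ is convex, such rules exist for all these covariances if and only if the Gaussian mixtures over $\Theta$ have Hellinger entropy $o(\varepsilon^{-2})$ at every noise level. A single hyperprior then yields admissible, asymptotically optimal rules for all of them. For arbitrary compact $\Theta$, continuity of the isonormal process on $\Theta$ is sufficient, and metric entropy $o(\varepsilon^{-2})$ is necessary. On Sobolev ellipsoids the criterion is smoothness greater than $1/2$. For smoothness less than $1/2$, there is a sequence of covariances under which every empirical Bayes rule fails at some fixed two-point prior.

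*Key words and phrases.* Compound Bayes rules, empirical Bayes, asymptotic optimality, admissibility, dependent noise, metric entropy, phase transition.

## 1. Introduction, notation and preliminaries.

We study when asymptotic optimality of compound rules [Robbins (1951)] survives dependence between the components of a Gaussian shift experiment, and answer the question for compact convex parameter sets. We first fix the notation and the problem, then summarize the results and relate them to earlier work.

Throughout, $H$ is a real separable Hilbert space, $\Theta\subset H$ is compact and $\Omega$ is the set of probabilities on $\Theta$. Integrals are sometimes written $Pf$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. In the coordinates of an orthonormal basis, $Z$ is a sequence of independent standard normal variables and $P_\theta$ is the law of $\theta+Z$. The same notation is used on $H^n$.

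Let $\mathcal A_n(L)$ be the set of self-adjoint operators on $H^n$ with spectrum in $[1/L,L]$. For a known $A\in\mathcal A_n(L)$ we observe
$$\mathbf Y=A\boldsymbol\theta+\mathbf Z,\qquad \boldsymbol\theta\in\Theta^n .$$
This amounts to observing $\boldsymbol\theta$ in noise of covariance $A^{-2}$. The case $A=I$ is the compound experiment of Majumdar (1996). We call $A$ *separable* if it is an $n\times n$ matrix tensored with the identity of $H$, as in regression of $H$-valued responses on scalar covariates. A sequence $(A_n)$ is *bounded* if $A_n\in\mathcal A_n(L)$ for one $L$ and all $n$.

The loss of a rule $\mathbf t$ is $n^{-1}\|\mathbf t-\boldsymbol\theta\|^2$. For a prior $\Pi$ on $H^n$, let $R_n(\mathbf t,\Pi)$ be the Bayes risk and $\mathbf t_\Pi$ the posterior mean. Let $\Pi_{\boldsymbol\theta}$ be the law of a uniformly random permutation of $\boldsymbol\theta$. The *compound* and *empirical Bayes regrets* are
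$$D_n(\mathbf t,\boldsymbol\theta):=R_n(\mathbf t,\Pi_{\boldsymbol\theta})-\inf_{\mathbf s}R_n(\mathbf s,\Pi_{\boldsymbol\theta}),\qquad E_n(\mathbf t,\omega):=R_n(\mathbf t,\omega^n)-\inf_{\mathbf s}R_n(\mathbf s,\omega^n).$$
If the components are allotted to the $n$ positions at random, and the allotment is disclosed, then $D_n$ is the excess risk over the equivariant envelope at the fixed point $\boldsymbol\theta$. For $A=I$ and equivariant $\mathbf t$, no randomization is needed.

A sequence of rules is *asymptotically optimal* (a.o.) if $\sup_{\boldsymbol\theta}D_n(\mathbf t,\boldsymbol\theta)\to0$. Since $\omega^n$ is a mixture of the $\Pi_{\boldsymbol\theta}$,
$$\sup_\omega E_n(\mathbf t,\omega)\le\sup_{\boldsymbol\theta}D_n(\mathbf t,\boldsymbol\theta).\tag{1.1}$$
Let $E_n^*(L)\le D_n^*(L)$ be obtained by applying $\sup_{A\in\mathcal A_n(L)}\inf_{\mathbf t}$ to the two sides. We bound $D_n^*$ above and $E_n^*$ below.

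For $b>0$, let $h_b(\omega,\pi)$ be the Hellinger distance, normalized by $h^2=\int(\sqrt p-\sqrt q)^2$, between $\int P_{b\theta}\,d\omega$ and $\int P_{b\theta}\,d\pi$. Let $N_b(\varepsilon)$ be the $\varepsilon$-covering number of $(\Omega,h_b)$. Our criterion is
$$\lim_{\varepsilon\to0}\varepsilon^2\log N_b(\varepsilon)=0\quad\text{for every }b>0,\tag{1.2}$$
and rates are expressed through
$$\kappa_n(b):=\inf_{\varepsilon>0}\{n\varepsilon^2+\log N_b(\varepsilon)\}.$$

Under (1.2), one full support hyperprior gives admissible a.o. rules for every bounded sequence $(A_n)$ (Section 3). The main result is the converse: if $\Theta$ is convex and (1.2) fails, then for some bounded sequence no rule is a.o. (Theorem 4.1). For Sobolev ellipsoids of smoothness $\beta$ and large $L$, both $D_n^*(L)$ and $E_n^*(L)$ equal $n^{-(2\beta-1)/(4\beta+2)+o(1)}$ when $\beta>1/2$, and stay away from zero when $\beta\le1/2$ (Theorem 4.2). Without convexity, Sudakov's entropy condition on $\Theta$ is still necessary (Theorem 4.3), though we do not obtain an exact criterion. For $\beta<1/2$, even pointwise empirical Bayes optimality can be impossible (Theorem 4.4). The covariances in the lower bounds are constructed for the purpose; no failure is asserted for $L$ near $1$.

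For independent components, asymptotic optimality of hierarchical Bayes rules was established by Gilliland, Hannan and Huang (1976), Datta (1991) and, for every compact $\Theta\subset H$, Majumdar (1996). Ignatiadis and Kankanala (2026) give rates on the line. For real parameters with dependent observations, Mukherjee, Sen and Sen (2023) and Fan, Guan, Shen and Wu (2023) estimate the prior consistently in regression. Han and Zhang (2026) attain the risk of the marginal Bayes rule under correlation, and note that it may exceed the full Bayes risk by a constant. Fan, Shen, Wang and Wu (2026) single out the problem of deciding when the regret against the full Bayes rule vanishes. Our results show that the answer can depend on the size of $\Theta$, even when the covariance is well conditioned.

The mechanism is a phase transition. Dependence can make $\sqrt n$ nats of information worth a constant fraction of the total risk. When $\Theta$ is convex and (1.2) fails, knowledge of the prior can supply that much information.

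## 2. Mixtures in the Gaussian shift experiment.

Let $\mu:=P_0$ and $p_\theta:=dP_\theta/d\mu$, and let $\|\cdot\|_q$ be the $L_q(\mu)$ norm. For a finite signed measure $\Delta$ on $\Theta$, put $p^b_\Delta:=\int p_{b\theta}\,d\Delta$ and
$$|\Delta|_b^2:=\|p^b_\Delta\|_2^2=\iint e^{b^2\langle\theta,\eta\rangle}\,d\Delta\,d\Delta=\sum_{j\ge0}\frac{b^{2j}}{j!}\Big\|\int\theta^{\otimes j}d\Delta\Big\|^2.\tag{2.1}$$
By Jensen's inequality, $p^b_\omega$ and $1/p^b_\omega$ are bounded in each $L_q(\mu)$, $q<\infty$, uniformly in $\omega\in\Omega$.

The Ornstein–Uhlenbeck operator satisfies $T_\rho p_\theta=p_{\rho\theta}$. Nelson's (1973) inequality states that $\|T_\rho f\|_q\le\|f\|_p$ if $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$. We also use the elementary bounds
$$h^2\le\int\frac{(p-q)^2}{p+q}\le2h^2.\tag{2.2}$$

Comparisons like (c) below are studied by Jia, Polyanskiy and Wu (2023) and, in dimension-free form, by Lee and Ma (2026).

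**LEMMA 2.1.** *Fix $b$ and write $p_\omega$ for $p^b_\omega$. For $\omega,\pi,\nu,\nu',\xi,\xi'\in\Omega$ and $f:=p_\omega-p_\pi$,*

(a) $c|\omega-\pi|_{b/2}\le h_b(\omega,\pi)\le C|\omega-\pi|_{2b}$;

(b) $\mu\big(f^2|p_\nu-p_{\nu'}|/(p_\xi p_{\xi'})\big)\le C\,h_b(\omega,\pi)^{3/2}h_b(\nu,\nu')^{3/4}$;

(c) $\mu(f^2/p_\pi)\le C\,h_b(\omega,\pi)^2$.

PROOF. Let $g:=p_\omega+p_\pi$. By the Hölder and Nelson inequalities,
$$\mu(f^2/g)\le\|f\|_4^2\|1/g\|_2\le C|\omega-\pi|_{2b}^2,\qquad|\omega-\pi|_{b/2}^2\le\|f\|_{4/3}^2\le\mu(f^2/g)\|g\|_2 .$$
With (2.2), this gives (a).

Nelson's inequality, Hölder's inequality in the series (2.1), and (a) give
$$\|f\|_6\le|\omega-\pi|_{3b}\le|\omega-\pi|_{b/2}^{3/4}\,|\omega-\pi|_{648b}^{1/4}\le C h_b(\omega,\pi)^{3/4}.$$
The left side of (b) is at most $\|f\|_6^2\,\|p_\nu-p_{\nu'}\|_6\,\|1/p_\xi\|_4\,\|1/p_{\xi'}\|_4$, so (b) follows.

Finally, $1/p_\pi=2/g+f/(gp_\pi)$. Hence $\mu(f^2/p_\pi)\le4h_b^2+Ch_b^{9/4}$, and $h_b\le\sqrt2$. □

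The map $\omega\mapsto p^b_\omega$ is one-to-one, as characteristic functionals show. By (2.1), part (a) and compactness, each $h_b$ therefore metrizes weak convergence on $\Omega$.

### 2.1. Examples.

For point masses,
$$h_b^2(\delta_\theta,\delta_\eta)=2-2\exp(-b^2\|\theta-\eta\|^2/8).\tag{2.3}$$
Thus (1.2) implies Sudakov's condition on the norm covering numbers of $\Theta$:
$$\varepsilon^2\log N(\Theta,\varepsilon)\to0.\tag{2.4}$$

Conversely, (1.2) holds if $\Theta$ is a GC set, that is, if the isonormal process has a continuous version on $\Theta$. This property passes to Lipschitz images [Marcus and Shepp (1972)] and to closed convex hulls [Dudley (1967)], and it implies Sudakov's condition [Ledoux and Talagrand (1991), Chapter 3]. Apply these facts to the Lipschitz map $\theta\mapsto p_{2b\theta}\in L_2(\mu)$, and use Lemma 2.1(a).

For the Sobolev ellipsoid $\Theta_\beta:=\{\theta\in\ell_2:\sum j^{2\beta}\theta_j^2\le1\}$, $\beta>0$, we have, for small $\varepsilon$,
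$$c\,\varepsilon^{-1/\beta}\le\log N_b(\varepsilon)\le C_p\,\varepsilon^{-p}\quad\text{for every }p>1/\beta.\tag{2.5}$$
The lower bound follows from (2.3) and the classical entropy of ellipsoids. For the upper bound, the Hermite coefficients of $p_{b\theta}$ are $(b\theta)^a/\sqrt{a!}$, where $a$ runs over multi-indices, and
$$\sum_a\frac{(b\theta)^{2a}}{a!}\prod_j(2j^{2\beta})^{a_j}\le e^{2b^2}.$$
So all $p^b_\omega$ lie in an ellipsoid with semiaxes $e^{b^2}\prod_j(\sqrt2j^\beta)^{-a_j}$. These are $p$-summable for $p>1/\beta$, so the ellipsoid has entropy $O(\varepsilon^{-p})$. This holds for every $b$, and Lemma 2.1(a) gives (2.5). In particular, $\Theta_\beta$ satisfies (1.2) exactly when $\beta>1/2$.

## 3. Compound Bayes estimation under dependence.

We begin with a robustness inequality, which serves for both the upper and the lower bounds. Write
$$\mathcal R(P\|Q):=3\log\int p^{4/3}q^{-1/3}$$
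for the Rényi divergence of order $4/3$. It does not increase under randomization, and it lies between the Kullback–Leibler divergence and $\log(1+\chi^2(P\|Q))$. Theorem 3.1 of Majumdar (1996) and the inequalities of Chen and Wu (2026) concern marginals that are close to each other. Here the marginals may be nearly singular.

**THEOREM 3.1 (Robustness).** *Let two priors be carried by the centered ball of radius $R$ in a separable Hilbert space. Let $P,P'$ be the corresponding laws of $Y=\theta+Z$, and $\tau,\tau'$ the posterior means. Then*
$$P\|\tau-\tau'\|^2\le5R\,\big(1+\mathcal R(P\|P')\big).$$

PROOF. By projection onto the first $d$ coordinates and martingale convergence, it suffices to treat finite dimension. Put $\rho:=\mathcal R(P\|P')$, $\ell:=\log(dP/dP')$ and $T:=\langle\theta,Z\rangle$. The gradient $\nabla\ell=\tau-\tau'$ is bounded. Gaussian integration by parts under the two priors gives
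$$\mathbb E[\ell(Y)T]=P\langle\tau,\nabla\ell\rangle,\qquad\mathbb E'[e^{\ell(Y)}T]=P\langle\tau',\nabla\ell\rangle .$$
Subtracting,
$$P\|\tau-\tau'\|^2=\mathbb E[\ell T]-\mathbb E'[e^\ell T].$$

For $x>0$, Markov's inequality gives $P(\ell>\rho+x)\le e^{-x/3}$ and $P(\ell<-x)\le e^{-x}$. Hence $(P\ell^2)^{1/2}\le\rho+\sqrt{20}$, and $\mathbb E[\ell T]\le R(\rho+\sqrt{20})$.

Next, $\mathbb E'e^{-aT}\le e^{a^2R^2/2}$ and $\mathbb E'[e^\ell\ell]\le\rho$. The entropy inequality gives
$$-\mathbb E'[e^\ell T]\le\inf_{a>0}\frac{\rho+a^2R^2/2}{a}=R\sqrt{2\rho}\le R(\rho+\tfrac12).$$
Add the two bounds. □

Let $A\in\mathcal A_n(L)$, and let $\Pi,\Pi'$ be priors on $H^n$ under which every $\|\theta_\alpha\|$ is bounded by a fixed constant. Applying the theorem to $A\boldsymbol\theta$, with $P,P'$ the laws of $\mathbf Y$, we get
$$P\|\mathbf t_\Pi-\mathbf t_{\Pi'}\|^2\le CL^3\sqrt n\,\big(1+\mathcal R(P\|P')\big).\tag{3.1}$$

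### 3.1. Asymptotic optimality.

We build a hyperprior from nets, in the manner of Yang and Barron (1999). For integers $j,l\ge1$, let $\Lambda_{jl}$ be uniform on a smallest $2^{-j}$-net of $(\Omega,h_l)$. Then $\Lambda:=\sum2^{-j-l}\Lambda_{jl}$ has full support. Let $\mathbf t_\Lambda$ be the posterior mean under the prior $\int\omega^n\,d\Lambda(\omega)$.

We use the following theorem of Han and Niles-Weed (2024). Suppose that $\chi^2(Q_i\|Q_j)\le K$ for all $i,j\le n$. Then the $\chi^2$ divergence of the randomly permuted product of $Q_1,\dots,Q_n$ from $(n^{-1}\sum Q_i)^n$ is bounded by a constant depending only on $K$.

**THEOREM 3.2 (Asymptotic optimality).** *For compact $\Theta$ and each integer $L\ge1$, there is a $C$ such that, for $n\ge2$ and $A\in\mathcal A_n(L)$,*
$$\sup_{\boldsymbol\theta}D_n(\mathbf t_\Lambda,\boldsymbol\theta)\le C\,\frac{\kappa_n(L)+\log n}{\sqrt n}.$$
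*Under (1.2), $\mathbf t_\Lambda$ is a.o. for every bounded sequence $(A_n)$.*

PROOF. We have $nD_n(\mathbf t_\Lambda,\boldsymbol\theta)=P\|\mathbf t_\Lambda-\mathbf t_{\Pi_{\boldsymbol\theta}}\|^2$, where $P$ is the law of $\mathbf Y$ under $\Pi_{\boldsymbol\theta}$. By (3.1), it suffices to bound the divergence.

The data can be generated from $\mathbf W=L\boldsymbol\theta+\mathbf Z$ as $L^{-1}A\mathbf W+(I-L^{-2}A^2)^{1/2}\mathbf Z'$, with $\mathbf Z'$ an independent copy of $\mathbf Z$. We may therefore bound the divergence for $\mathbf W$.

Let $G_n$ be the empirical distribution of $\boldsymbol\theta$. Let $p,g,q$ be the densities of $\mathbf W$ under $\Pi_{\boldsymbol\theta}$, $G_n^n$ and $\int\omega^nd\Lambda$. By Hölder's inequality,
$$3\log\int p^{4/3}q^{-1/3}\le2\log\int p^2/g+\log\int g^2/q .$$
The first term on the right is bounded, by the theorem just quoted. For any atom $\omega$ of $\Lambda$, Lemma 2.1(c) bounds the second by $\log(1/\Lambda\{\omega\})+Cn\,h_L^2(G_n,\omega)$. Taking $\omega$ in the $j$th net, we find that the divergence is at most
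$$C\{j+\log N_L(2^{-j})+n4^{-j}\}.$$
Optimizing over $1\le j\le\log_2n$ gives the inequality.

Under (1.2), the choice $\varepsilon=\eta n^{-1/4}$ gives $\limsup\kappa_n(L)/\sqrt n\le\eta^2$ for every $\eta>0$. □

REMARK 3.1. Compactness alone gives $\kappa_n(L)=o(n)$. Verdú's (2010) formula expresses the Kullback–Leibler divergence as half the integral, over signal-to-noise ratios, of the excess risk of the mismatched Bayes rule. Applied to finite-dimensional projections, it shows that the regret of $\mathbf t_\Lambda$ under $\sqrt sA$, averaged over $s\in(0,1)$, tends to zero uniformly in $\boldsymbol\theta$. The failures in Section 4 therefore occur, for each $\boldsymbol\theta$, only at exceptional noise levels.

### 3.2. Admissibility.

The loss is strictly convex and the laws of $\mathbf Y$ are mutually absolutely continuous. So $\mathbf t_\Lambda$ is the unique Bayes rule up to null sets, and is admissible for every $n$ and $A$.

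## 4. Nonexistence of asymptotically optimal rules.

Section 4.1 constructs a covariance under which the Bayes risk is as sensitive to extra information as (3.1) permits. In Sections 4.2 and 4.3, the prior carries extra information that is of use only to someone who knows it.

### 4.1. A critical experiment.

Let $\sigma$ be uniform on $\{-1,1\}^n$. For a positive semidefinite matrix $B$, let $M(B)$ be the least value of $\mathbb E\|\hat\sigma-\sigma\|^2$ based on $B^{1/2}\sigma+Z$. By sufficiency, independent Gaussian observations add their matrices $B$. In particular, $M$ is nonincreasing.

If $V$ is the posterior covariance of $\sigma$ and $\|\cdot\|_F$ is the Frobenius norm, then
$$-\frac{d}{ds}M(B+sI)=\mathbb E\|V\|_F^2\tag{4.1}$$
[see Payaró and Palomar (2009)]. The identity holds for any bounded prior, and hence also in the presence of further observations.

Jumps of the limiting risk in random linear models are known [Reeves and Pfister (2019)]. We need the slope at finite $n$, and derive it from Gaussian isoperimetry, which Tillich and Zémor (2004) used to prove sharp decoding thresholds.

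**PROPOSITION 4.1.** *There are absolute constants $L_0,c>0$ with the following property. For all large $n$ and all $0\le\delta\le n^{-1/2}$, some symmetric matrix $B$ with spectrum in $[1/L_0,L_0]$ satisfies*
$$M(B)-M(B+\delta I)\ge c\,n^{3/2}\delta-1 .$$

PROOF. Let $m:=\lfloor n/36\rfloor$ and let $\Gamma$ be an $m\times n$ standard Gaussian matrix. For $s\in[1/10,21]$, observe $\Gamma$ and
$$Y_1=200\,n^{-1/2}\Gamma\sigma+Z_1,\qquad Y_2=\sqrt s\,\sigma+Z_2 .$$
The corresponding matrix is $B_s=40000\,\Gamma^{\mathsf T}\Gamma/n+sI$. Draw $\sigma'$ from the posterior, and let $d$ be the fraction of coordinates in which it differs from $\sigma$.

*A gap.* Given $\sigma$ and $\Gamma$, the probability that $\sigma'=y$ is at most the Hellinger affinity $\exp\{-(\sigma-y)^{\mathsf T}B_s(\sigma-y)/8\}$. If $y$ differs from $\sigma$ in a fraction $d_y$ of the coordinates, the mean of this over $\Gamma$ is at most $(1+40000\,d_y)^{-m/2}$. At most $e^{0.057n}$ points have $d_y\le1/100$. Hence
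$$\Pr(1/200\le d\le1/100)\le e^{0.057n}\,201^{-m/2}\le Ce^{-n/100}.\tag{4.2}$$

*A critical value of $s$.* Put $U(s):=\Pr(d>1/200)$. At $s=1/10$, the mutual information between $\sigma$ and the data is at most $(m/2)\log40001+n/20<0.2n$. If $\sigma'$ were independent of $\sigma$, the event $d\le1/200$ would have probability at most $e^{-0.6n}$. Fano's inequality gives
$$1-U(1/10)\le\frac{0.2n+\log2}{0.6n}<\frac12 .$$
At $s=20$, comparison with the estimator $\operatorname{sign}Y_2$ gives $\mathbb Ed=\mathbb EM(B_s)/(2n)\le e^{-10}$, so $U(20)<1/2$. Choose $s_n\in[1/10,20]$ with $U(s_n)=1/2$.

The score in $s$ of the joint law of $(\sigma,\sigma',\Gamma,Y_1,Y_2)$ is $T+T'-\mathbb E[T\mid\Gamma,Y_1,Y_2]$. Here $T=\langle\sigma,Z_2\rangle/(2\sqrt s)$, and $T'$, its analogue for $\sigma'$, has the same law. Thus $|U'|\le5\sqrt n$, and
$$0.4\le U(s)\le0.6\qquad\text{for }s_n\le s\le s_n+1/(50\sqrt n).\tag{4.3}$$

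*Coexistence.* Fix such an $s$. Let $u$ be the posterior mass of $\{y:d_y>1/200\}$, so that $\mathbb Eu=U(s)$. By sign symmetry, the law of $u$ given $\sigma$ does not depend on $\sigma$. Fix $\sigma$, and regard $u$ as a function of the standard Gaussian vector $(\Gamma,Z_1,Z_2)$.

The logarithm of the unnormalized posterior weight of $y$ is
$$-\tfrac12\|Z_1+200n^{-1/2}\Gamma(\sigma-y)\|^2-\tfrac12\|Z_2+\sqrt s(\sigma-y)\|^2 .$$
For every $y$, its gradient has norm at most
$$K:=C\big(\sqrt n+\|Z_1\|+\|Z_2\|+\|\Gamma\|_{\rm op}\big).$$
Hence $\|\nabla u\|\le K$. Also, $\mathbb E[K;\,K>C'\sqrt n]\to0$ for a suitable $C'$.

Let $\psi$ be $u$ truncated to $[0.1,0.9]$, and let $p:=\Pr(0.1<u<0.9)$. If $p\le0.1$, then (4.3) forces each of the events $u\le0.1$ and $u\ge0.9$ to have probability at least $0.2$. The Gaussian $L_1$ Poincaré inequality [Pisier (1986)] then gives
$$0.16\le\mathbb E|\psi-\mathbb E\psi|\le\sqrt{\pi/2}\;\mathbb E\|\nabla\psi\|\le C\sqrt n\,p+o(1).$$
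In either case, $p\ge c/\sqrt n$.

Combine this with (4.2) and Markov's inequality. With probability at least $c/\sqrt n$, the posterior gives mass at least $0.05$ to each of $\{d_y\le1/200\}$ and $\{d_y>1/100\}$. On this event, the posterior variance $\sigma^{\mathsf T}V\sigma$ of $\langle\sigma,y\rangle=n(1-2d_y)$ is at least $cn^2$, so $\|V\|_F\ge cn$. Therefore $\mathbb E\|V\|_F^2\ge cn^{3/2}$.

Integrating (4.1) over $[s_n,s_n+\delta/50]$ and using monotonicity, we obtain
$$\mathbb E[M(B_{s_n})-M(B_{s_n}+\delta I)]\ge cn^{3/2}\delta .$$
Finally, $0\le M\le n$, and $\Pr(\|\Gamma\|_{\rm op}>2\sqrt n)$ is exponentially small. So some $\Gamma$ with $\|\Gamma\|_{\rm op}\le2\sqrt n$ gives the required $B=B_{s_n}$. □

The next lemma converts arbitrary side information into Gaussian side information. Its comparison of two partial derivatives follows the enhancement method of Aizenman and Grimmett (1991).

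**LEMMA 4.1.** *Suppose that, besides $B^{1/2}\sigma+Z$, one observes $W_\alpha\sim Q_{\sigma_\alpha}$ for $\alpha\le n$, all observations being independent given $\sigma$. Let $h$ be the Hellinger distance between $Q_{+1}$ and $Q_{-1}$. Then the least value of $\mathbb E\|\hat\sigma-\sigma\|^2$ is at most $M(B+(h^2/108)I)$.*

PROOF. Replace each $W_\alpha$, with probability $1/2$, by a fresh draw from $\bar Q:=(Q_{+1}+Q_{-1})/2$. This can only increase the least risk. The two laws become $(1\pm g)\bar Q$ with $|g|\le1/2$, and (2.2) gives $v:=\bar Qg^2\ge h^2/8$.

Let $F(s,\lambda)$ be the least risk when the matrix is $B+sI$ and each $W_\alpha$ is revealed independently with probability $\lambda$. Let $V_\alpha$ be column $\alpha$ of the posterior covariance. Let $\tau$ and $V^-_\alpha$ be the posterior mean and that column when $W_\alpha$ is withheld.

Revealing $W_\alpha$ reweights the posterior by $1+g(W_\alpha)\sigma_\alpha$, which changes its mean by $gV^-_\alpha/(1+g\tau_\alpha)$. The predictive law of $W_\alpha$ is $(1+g\tau_\alpha)\bar Q$. Hence
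$$-\partial_\lambda F=\sum_\alpha\mathbb E\Big[\|V^-_\alpha\|^2\,\bar Q\frac{g^2}{1+g\tau_\alpha}\Big]\ge\frac{2v}3\sum_\alpha\mathbb E\|V^-_\alpha\|^2 .$$

Under any law of $\sigma$, column $\alpha$ of the covariance is
$$\tfrac12\operatorname{Var}(\sigma_\alpha)\big(\mathbb E[\sigma\mid\sigma_\alpha=1]-\mathbb E[\sigma\mid\sigma_\alpha=-1]\big).$$
The reweighting preserves these conditional means, and multiplies the variance by $(1-g^2)/(1+g\tau_\alpha)^2\le3$. Thus $\|V_\alpha\|\le3\|V^-_\alpha\|$, and (4.1) yields
$$-\partial_\lambda F\ge\frac{2v}{27}\,(-\partial_sF).$$
So $\lambda\mapsto F(2v(1-\lambda)/27,\lambda)$ is nonincreasing, and $F(0,1)\le F(2v/27,0)$. □

**LEMMA 4.2.** *Let $x_1,\dots,x_N$ be points of a Hilbert space at mutual distances at most $R$, with $N\ge e^k$ and $k,R>0$. There are probability weights $w_j\le e^{-k/2}$, with mean $z=\sum w_jx_j$, such that*
$$\sum_jw_je^{\langle x_j-z,y\rangle}\le\exp\{R^2\|y\|^2/(2k)\}\quad\text{for all }y.$$

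PROOF. Put $a:=k/(2R^2)$ and $\Phi(z):=\sum_je^{-a\|x_j-z\|^2}$. Projection onto the convex hull of the $x_j$ does not decrease $\Phi$, so $\Phi$ has a global maximizer $z$. We have $\Phi(z)\ge\Phi(x_1)\ge e^{k/2}$. Set $w_j:=e^{-a\|x_j-z\|^2}/\Phi(z)$.

The asserted inequality is a rewriting of $\Phi(z+y/(2a))\le\Phi(z)$. Its first-order term in $y$ shows that $z$ is the mean. □

### 4.2. Convex parameter sets.

Let $\Theta$ be convex with more than one point. The problem is translation invariant, so we may suppose that $\pm2re$ are the ends of a diameter, where $\|e\|=1$. Then $|\langle\theta,e\rangle|\le2r$ on $\Theta$. Put
$$\Theta':=\{(\theta-\langle\theta,e\rangle e)/4:\theta\in\Theta\}.$$
For $\eta\in\Theta'$, each of the points $\pm re+\eta$ has the form $\frac14\theta+\frac34xe$ with $\theta\in\Theta$ and $|x|\le2r$. It therefore belongs to $\Theta$.

Let $\Omega'$ be the set of probabilities on $\Theta'$. Let $k_b(\delta)$ be the logarithm of the largest size of a subset of $\Omega'$ whose pairwise $h_b$-distances lie in $[\delta,4\delta]$.

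**PROPOSITION 4.2.** *For each $b>0$ there are $L,c,C$ such that, for all large $n$ and all $\delta>0$,*
$$\sqrt n\,E_n^*(L)\ge c\min\{k_b(\delta),\,n\delta^2,\,\sqrt n\}-C .$$

PROOF. We may assume $k:=k_b(\delta)\ge2$. Let $\pi_1,\pi_2,\dots$ be a corresponding subset of $\Omega'$, and let $p_j:=p^b_{\pi_j}$. By Lemma 2.1(c), the $p_j$ have mutual distances at most $C\delta$ in $L_2(p_1^{-1}\mu)$. Take the weights $w_j$ of Lemma 4.2 in this space, and put
$$\pi_0:=\sum w_j\pi_j,\qquad p_0:=p^b_{\pi_0},\qquad f_j:=p_j-p_0 .$$
By convexity of $h_b^2$, we have $h_b(\pi_j,\pi_0)\le4\delta$ for all $j$. This distance is at least $\delta/2$ for all $j$ with at most one exception, whose weight is less than $1/2$.

Let $q:=\lambda\min\{k,n\delta^2,\sqrt n\}$, where the constant $\lambda\le1$ will be chosen later. Define $\gamma\in(0,1]$ by $n\gamma^2\delta^2=q$. For $j\ge0$, let $\omega_j\in\Omega$ be the law of $\sigma_1re+\eta$, where $\sigma_1$ is a fair sign and
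$$\eta\sim\pi_0\ \text{ if }\sigma_1=-1,\qquad\eta\sim(1-\gamma)\pi_0+\gamma\pi_j\ \text{ if }\sigma_1=1 .$$
Take $B$ from Proposition 4.1 with the increment $\delta_0:=q/(1728n)$. Let $A$ act as $r^{-1}B^{1/2}$ on the $e$-coordinates of the $n$ components, and as $bI$ on the orthogonal complement. The data consist of
$$Y^e=B^{1/2}\sigma+Z,\qquad W_\alpha=b\eta_\alpha+Z_\alpha\quad(\alpha\le n).$$

Let $M_j$ be the least risk for estimating $\sigma$ under $\omega_j^n$, and $\bar M$ that under $\sum w_j\omega_j^n$. Keeping only the $e$-coordinates in the regret, we have, for every $\mathbf t$,
$$n\sum_jw_jE_n(\mathbf t,\omega_j)\ge r^2\Big(\bar M-\sum_jw_jM_j\Big).\tag{4.4}$$

*When $j$ is known.* By (2.2),
$$h_b\big((1-\gamma)\pi_0+\gamma\pi_j,\ \pi_0\big)\ge\tfrac12\gamma\,h_b(\pi_j,\pi_0).$$
For nonexceptional $j$ this is at least $\gamma\delta/4$, so Lemma 4.1 gives $M_j\le M(B+\delta_0I)$. For every $j$, $M_j\le M(B)$. Hence
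$$\sum_jw_jM_j\le M(B)-c\sqrt n\,q+1.\tag{4.5}$$

*When $j$ is unknown.* Let $\bar P$ and $P^0$ be the laws of the data under $\sum w_j\omega_j^n$ and $\omega_0^n$. The data are a randomization of $(\sigma,W)$, so
$$1+\chi^2(\bar P\|P^0)\le\sum_{i,j}w_iw_j\Big(1+\frac{\gamma^2}2\mu\frac{f_if_j}{p_0}\Big)^n\le\sum_{i,j}w_iw_j\exp\Big(\frac{n\gamma^2}2\langle f_i,y_j\rangle\Big).$$
Here $y_j:=f_jp_1/p_0$, and the inner product is that of $L_2(p_1^{-1}\mu)$. By Lemma 2.1(b) and (c),
$$\|y_j\|^2\le\mu(f_j^2/p_0)+\mu\big(f_j^2|p_1-p_0|/p_0^2\big)\le C\delta^2 .$$
Lemma 4.2, applied to the sum over $i$, now gives
$$\mathcal R(\bar P\|P^0)\le Cn^2\gamma^4\delta^4/k\le C\lambda q .$$

Under $\omega_0^n$, $W$ is independent of $(\sigma,Y^e)$, so the posterior mean $\hat\sigma_0$ of $\sigma$ depends on $Y^e$ alone. The law of $(\sigma,Y^e)$ is the same under all the priors. Thus $\hat\sigma_0$ has risk $M(B)$ under the mixture as well. If $\bar\sigma$ is the posterior mean under the mixture, (3.1) gives
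$$\bar M=M(B)-\bar P\|\bar\sigma-\hat\sigma_0\|^2\ge M(B)-C\sqrt n\,(1+\lambda q).\tag{4.6}$$

The constants in (4.5) and (4.6) do not depend on $\lambda$. Insert both bounds in (4.4) and take $\lambda$ small. □

It remains to recover the entropy of $\Omega$ from the local packings of $\Omega'$.

**LEMMA 4.3.** *For each $b>0$ there are $c,C$ such that, for $0<\varepsilon\le1/2$,*
$$\log N_b(\varepsilon)\le2\sum_{j\ge0}(j+1)\,k_{16b}(c2^j\varepsilon)+C\log^2(1/\varepsilon).$$

PROOF. Write $\theta=2rxe+4\eta$, with $|x|\le1$ and $\eta\in\Theta'$. For $\omega\in\Omega$, let $\omega^{[j]}$ be the image of the signed measure $x^j\omega$ under $\theta\mapsto\eta$. By Lemma 2.1(a) and (2.1),
$$h_b^2(\omega,\pi)\le C\sum_j\frac{(4br)^{2j}}{j!}\,|\omega^{[j]}-\pi^{[j]}|_{8b}^2\le C\sum_j16^{-j}|\omega^{[j]}-\pi^{[j]}|_{8b}^2 .$$

Each $\omega^{[j]}$ has total variation at most $1$. It is therefore a difference of two members of $\Omega'$ plus a multiple, in $[-1,1]$, of the point mass at $0\in\Theta'$. Let $N'$ denote covering numbers of $(\Omega',h_{16b})$. By Lemma 2.1(a), the possible values of $\omega^{[j]}$ split into at most $N'(\delta)^2\lceil1/\delta\rceil$ pieces of $|\cdot|_{8b}$-diameter at most $C\delta$.

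Take $\delta=c2^j\varepsilon$ for the $j$th measure. For small $c$, the resulting partition of $\Omega$ has pieces of $h_b$-diameter at most $\varepsilon$. Hence
$$\log N_b(\varepsilon)\le2\sum_{j\ge0}\log N'(c2^j\varepsilon)+C\log^2(1/\varepsilon).$$
Finally, a maximal $\delta$-separated subset of a ball of radius $2\delta$ covers that ball at radius $\delta$. So $\log N'(\delta)\le\sum_{i\ge0}k_{16b}(2^i\delta)$. □

**THEOREM 4.1 (The characterization).** *For compact convex $\Theta$, the following are equivalent.*

(i) *Condition (1.2) holds.*

(ii) *There is a full support hyperprior whose Bayes rule is admissible and a.o. for every bounded sequence $(A_n)$.*

(iii) *For every bounded sequence $(A_n)$, some rule is a.o.*

(iv) *For every bounded sequence $(A_n)$, some rule satisfies $\sup_\omega E_n(\mathbf t,\omega)\to0$.*

PROOF. Section 3 shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv) by (1.1).

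Assume (iv), so that $E_n^*(L)\to0$ for every $L$. The case of a single point is trivial. Otherwise fix $b$, and apply Proposition 4.2 at level $16b$ with $n=\lceil\delta^{-4}\rceil$. Since $n\delta^2\ge\sqrt n$, we obtain $\delta^2k_{16b}(\delta)\to0$ as $\delta\to0$. This function is also bounded, because $\Omega'$ is compact and $k_{16b}(\delta)=0$ for $\delta>\sqrt2$.

Multiply the inequality of Lemma 4.3 by $\varepsilon^2$. Dominated convergence, with the summable weights $(j+1)4^{-j}$, gives (i). □

The bound of Theorem 3.2 also has a quantitative converse, up to logarithms and a change of $L$.

**THEOREM 4.2 (Rates).** *For compact convex $\Theta$ and each $b>0$, there are $L,c,C$ such that, for large $n$,*
$$E_n^*(L)\ge c\min\Big\{1,\frac{\kappa_n(b)}{\sqrt n\log^2n}\Big\}-\frac C{\sqrt n}.$$
*For $\Theta=\Theta_\beta$ and every sufficiently large fixed $L$, both $E_n^*(L)$ and $D_n^*(L)$ equal $n^{-(2\beta-1)/(4\beta+2)+o(1)}$ if $\beta>1/2$. Both have positive lower limit if $\beta\le1/2$.*

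PROOF. Again we may exclude a single point. Let $K:=1+\sup_\delta\min\{k_{16b}(\delta),n\delta^2\}$. Then $k_{16b}(\delta)\le K$ for $\delta\ge\sqrt{K/n}$. Lemma 4.3 at $\varepsilon=C\sqrt{K/n}$ has $O(\log n)$ nonzero terms and gives $\kappa_n(b)\le CK\log^2n$. (If this $\varepsilon$ exceeds $1/2$, the bound is immediate.) Proposition 4.2 now proves the first assertion.

For $\Theta_\beta$, (2.5) gives $\kappa_n(b)=n^{1/(2\beta+1)+o(1)}$. Together with Theorem 3.2, this settles the case $\beta>1/2$.

For $\beta\le1/2$, take $e$ to be the first basis vector and let $d:=\lceil\sqrt n\rceil$. The vectors with entries $\pm1/(8d)$ in positions $d+1,\dots,2d$, and zeros elsewhere, belong to $\Theta'$. By the Varshamov–Gilbert bound, at least $2^{d/8}$ of them differ pairwise in at least $d/8$ positions. By (2.3), their point masses give $k_1(\delta)\ge c\sqrt n$ for some $\delta\asymp n^{-1/4}$. Apply Proposition 4.2. □

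### 4.3. Two-point priors.

We now drop convexity and use separable covariances. Let $\omega_v$ be the uniform distribution on $\{0,v\}$.

**PROPOSITION 4.3.** *Let $K\ge1$ and $v=v_0+\Delta$, where $1/K\le\|v_0\|\le K$ and $\Delta$ is a random element of $H$. Put $w:=\mathbb E\|\Delta\|^2$ and $a:=\sqrt n\,w$. Suppose that*
$$\|\Delta\|^2\le Kw,\qquad\mathbb Ee^{\langle\Delta,y\rangle}\le e^{\zeta\|y\|^2/2}\ \text{ for all }y,\qquad n\zeta\le a\le1 .$$
*There are $L,c,C$, depending only on $K$, with the following property. For $n\ge C$, there is a separable $A\in\mathcal A_n(L)$, depending only on $n,K,w$ and $\|v_0\|$, under which every rule satisfies*
$$\mathbb E\,E_n(\mathbf t,\omega_v)\ge ca-C(a^2+n\zeta+n^{-1/2}).$$

PROOF. Take $B$ from Proposition 4.1 with the increment $\delta_0:=w/(2L_0K^2)$, and let $A:=2\|v_0\|^{-1}B^{1/2}\otimes I$. Write $\theta_\alpha=(1+\sigma_\alpha)v/2$ and $e:=v_0/\|v_0\|$.

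Let $M_v$ be the least risk for $\sigma$ when $v$ is known, and $\bar M$ that when $v$ is random and unknown. The coordinate $\langle\theta_\alpha,e\rangle$ differs from $(1+\sigma_\alpha)\|v_0\|/2$ by at most $\|\Delta\|$. So, as in (4.4),
$$n\,\mathbb E\,E_n(\mathbf t,\omega_v)\ge c\,(\bar M-\mathbb EM_v)-nw.\tag{4.7}$$

For a rule $\varphi$ with values in $[-1,1]^n$, put
$$R_\varphi(x):=\mathbb E\big\|\varphi\big(xB^{1/2}(\sigma+\mathbf 1)+Z\big)-\sigma\big\|^2 .$$
Then $\min_\varphi R_\varphi(x)=M(x^2B)$. Differentiating the Gaussian density twice gives $|R_\varphi''|\le Cn^2$. For a bounded random variable $X$, therefore,
$$|\mathbb ER_\varphi(X)-R_\varphi(\mathbb EX)|\le Cn^2\operatorname{Var}X.\tag{4.8}$$

*When $v$ is known.* We have $M_v=M(X^2B)$ with $X:=\|v\|/\|v_0\|$. The hypotheses give $\mathbb E\Delta=0$, $\mathbb EX^2=1+w/\|v_0\|^2$ and
$$\operatorname{Var}X\le\mathbb E(X^2-1)^2\le C(\zeta+w^2)\le Cw/\sqrt n .$$
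For large $n$ it follows that $(\mathbb EX)^2B\ge B+\delta_0I$. Applying (4.8) to the rule that is optimal at $\mathbb EX$, we get
$$\mathbb EM_v\le M(B)-cna+1+Cn^2(\zeta+w^2).$$

*When $v$ is unknown.* Let $\bar P$ be the law of the data, and $P^0$ their law when $\Delta=0$. Given $\sigma$, the second moment of the likelihood ratio is $\mathbb E\exp(m_\sigma\langle\Delta,\Delta'\rangle)$, where $\Delta'$ is an independent copy of $\Delta$ and $0\le m_\sigma\le Cn$. Hence
$$\mathcal R(\bar P\|P^0)\le Cn^2\zeta w\le Cn^{3/2}\zeta .$$

Let $\varphi$ be optimal at $x=1$. Applied to the $e$-coordinates of the data, it is the posterior mean of $\sigma$ when $\Delta=0$. Its risk under the mixture is $\mathbb ER_\varphi(1+\langle\Delta,e\rangle/\|v_0\|)$, which is at least $M(B)-Cn^2\zeta$ by (4.8). By (3.1) and the remark preceding (4.7), its mean squared distance from the posterior mean of $\sigma$ under the mixture is at most $C\sqrt n(1+n^{3/2}\zeta)+Cnw$. Thus
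$$\bar M\ge M(B)-C(n^2\zeta+\sqrt n).$$
Insert the two bounds in (4.7), and use $nw\le\sqrt n$ and $nw^2=a^2$. □

**THEOREM 4.3 (Necessity of Sudakov's condition).** *Let $\Theta$ be any compact set that violates (2.4). There is a bounded sequence of separable $A_n$ for which*
$$\limsup_n\,\inf_{\mathbf t}\,\sup_\omega E_n(\mathbf t,\omega)>0,$$
*even if $\omega$ ranges only over two-point priors. In particular, no rule is a.o.*

PROOF. We use the covering argument that ends the proof of Lemma 4.3. It yields a $c_0>0$ and arbitrarily small $\delta$ for which $\Theta$ contains at least $\exp(c_0\delta^{-2})$ points $x_j$ with pairwise distances in $[\delta,4\delta]$.

Choose $u\in\Theta$ whose distance from $x_1$ is at least half the diameter of $\Theta$. Draw $J$ with the weights of Lemma 4.2, and put $v_0:=z-u$ and $\Delta:=x_J-z$. For small $\delta$,
$$\delta^2/4\le w\le16\delta^2,\qquad\|\Delta\|^2\le64w,\qquad\zeta=16\delta^4/c_0\le Cw^2 .$$
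Fix a small $a_0>0$ and let $n:=\lfloor a_0^2/w^2\rfloor$. Then $a\to a_0$ and $n\zeta\le Ca_0^2$. After translation by $u$, Proposition 4.3 gives a regret of at least $ca_0-Ca_0^2-o(1)$ along these $n$. For the remaining $n$, take $A_n=I$. □

**THEOREM 4.4 (Failure at a fixed prior).** *Let $\Theta=\Theta_\beta$ with $\beta<1/2$. There are $c>0$ and a bounded sequence of separable $A_n$ such that, for every sequence of rules, some fixed $v\in\Theta$ satisfies*
$$\limsup_nE_n(\mathbf t,\omega_v)\ge c .$$

PROOF. Choose $\gamma\in(\beta+\frac12,1)$. Let $v_j:=c_1\xi_jj^{-\gamma}$, where the $\xi_j$ are independent fair signs and $c_1$ is small enough that $v\in\Theta_\beta$.

Fix a small $a_0>0$. Let $k$ be the least integer with
$$w:=c_1^2\sum_{j>k}j^{-2\gamma}\le a_0n^{-1/2}.$$
Then $\sqrt n\,w\to a_0$ and $k\asymp n^{1/(4\gamma-2)}$.

Condition on $\xi_1,\dots,\xi_k$. Let $v_0$ consist of the first $k$ coordinates of $v$, and let $\Delta:=v-v_0$. We have $\|\Delta\|^2=w$ and may take $\zeta=c_1^2k^{-2\gamma}$. Since $\gamma<1$, $n\zeta\to0$. Neither $w$ nor $\|v_0\|$ depends on the signs, so neither does the operator $A_n$ of Proposition 4.3. For large $n$, every rule therefore has $\mathbb E\,E_n(\mathbf t,\omega_v)\ge2c$, for some $c>0$.

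Projecting a rule onto $\Theta^n$ does not increase its regret, and makes the regret bounded. Fatou's lemma then gives $\mathbb E\limsup_nE_n(\mathbf t,\omega_v)\ge2c$, so some realization of $v$ has the stated property. □

## REFERENCES

AIZENMAN, M. and GRIMMETT, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Statist. Phys.* **63** 817–835.

CHEN, J. and WU, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

DATTA, S. (1991). Asymptotic optimality of Bayes compound estimators in compact exponential families. *Ann. Statist.* **19** 354–365.

DUDLEY, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** 290–330.

FAN, Z., GUAN, L., SHEN, Y. and WU, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

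FAN, Z., SHEN, Y., WANG, H. and WU, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

GILLILAND, D. C., HANNAN, J. and HUANG, J. S. (1976). Asymptotic solutions to the two state component compound decision problem, Bayes versus diffuse priors on proportions. *Ann. Statist.* **4** 1101–1112.

HAN, Q. and ZHANG, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

IGNATIADIS, N. and KANKANALA, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

JIA, Z., POLYANSKIY, Y. and WU, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

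LEE, J. and MA, C. (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.

MAJUMDAR, S. (1996). Asymptotically optimal and admissible decision rules in compound compact Gaussian shift experiments. *Ann. Statist.* **24** 196–211.

MARCUS, M. B. and SHEPP, L. A. (1972). Sample behavior of Gaussian processes. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 423–441.

MUKHERJEE, S., SEN, B. and SEN, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

NELSON, E. (1973). The free Markoff field. *J. Funct. Anal.* **12** 211–227.

PAYARÓ, M. and PALOMAR, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* **55** 3613–3628.

PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

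REEVES, G. and PFISTER, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* **65** 2252–2283.

ROBBINS, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 131–148.

TILLICH, J.-P. and ZÉMOR, G. (2004). The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel. *IEEE Trans. Inform. Theory* **50** 328–331.

VERDÚ, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
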